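\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,tikz}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SP}{\lVert \mathit{SP_w}(s,t)\rVert}
\newcommand{\SVP}{\lVert \mathit{SVP_w}(s,t)\rVert}
\newcommand{\SGP}{\lVert \mathit{SGP_w}(s,t)\rVert}

\begin{document}

\title{The exact worst case of any-angle paths in weighted square meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shortest path $\mathit{SP_w}(s,t)$ between two corners of a weighted mesh is commonly replaced by a path that bends only at corners. The best such path is the shortest vertex path, or any-angle path, $\mathit{SVP_w}(s,t)$. Bose, Esteban, Orden and Silveira showed that the worst-case ratio $\frac{\SVP}{\SP}$ in a square mesh lies between $1.0678$ and $1.0824$, and asked for this gap to be closed. We prove that neither bound is tight: the ratio is exactly an explicit algebraic number $\rho=1.0790791\ldots$, attained on four cells. A grid graph with $24$ neighbors per corner already has worst-case ratio $\rho$, and a translation-invariant graph on the corners has ratio $\rho$ if and only if it contains this graph. For hexagonal meshes we raise the lower bound from $1.0327$ to $1.0347$, the known upper bound being $1.0353$.
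\end{abstract}

\section{Introduction}

Path planners in robotics, games and geographic information systems often describe a terrain by a regular mesh in which every cell has a weight $\omega\in[0,\infty]$. Travel inside a cell costs $\omega$ per unit of length, and travel along an edge is charged at the smaller of the two adjacent weights. We write $\lVert\Pi\rVert$ for the resulting weighted length of a polygonal path $\Pi$. Minimizing it is the \emph{weighted region problem}~\cite{MP}. For a weight assignment $w$ and two corners $s,t$, the infimum is denoted $\SP$.

In practice one searches a graph on the corners instead, where an edge $uv$ costs the weighted length $\lVert uv\rVert$ of the straight segment. A shortest path in the complete graph $G_{\text{corner}}$ is a \emph{shortest vertex path} $\mathit{SVP_w}(s,t)$. No graph on the corners can do better, so the worst case of $\frac{\SVP}{\SP}$ is the limit of this approach.

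Sparser graphs on the unit square mesh are given by a \emph{neighborhood}, that is, a set $N=-N$ of non-zero integer vectors. Two corners are joined if their difference is in $N$, and a shortest path in this graph is a \emph{shortest grid path} $\mathit{SGP_w}(s,t)$. Let $R(N)$ be the least constant with $\SGP\le R(N)\SP$ for all $w,s,t$. The images of $(1,0)$ and $(1,1)$ under the symmetries of the square give the usual graph $G_{8\text{corner}}$. The images of
\[
(1,0),\quad(1,1),\quad(2,1),\quad(3,2)
\]
form a neighborhood $N_{24}$ of $24$ vectors, whose graph we call $G_{24\text{corner}}$.

\subsection{Previous results}

For weights in $\{1,\infty\}$, shortest paths bend only at corners, so vertex paths lose nothing. In that setting Bailey et al.~\cite{Bailey} determined the worst-case ratios of the standard grid graphs. Kramm et al.~\cite{Kramm} showed that the ratio tends to $1$ along the neighborhoods of sizes $8,16,32,\ldots$; see also~\cite{Rivera}.

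For arbitrary weights, Bose, Esteban, Orden and Silveira~\cite{BEOS} proved that joining the corners of each cell gives ratio $2/\sqrt{2+\sqrt2}\approx1.0824$ in a square mesh and $2/\sqrt{2+\sqrt3}\approx1.0353$ in a hexagonal mesh. These are also their upper bounds for $\frac{\SVP}{\SP}$. They gave examples with ratios $1.0678$ and $1.0327$, respectively, and left the gaps open. In their earlier work on triangular meshes~\cite{BEOStri}, they asked whether the complete graph has a better guarantee than the grid graph at all. A different model, with vertices at the cell centers, is studied in~\cite{Jaklin,KK}.

\subsection{Our results}

Throughout, $r=\sqrt2-1$ and $k=\sqrt5/2$. Put
\[
\omega^*_0=1,\qquad \omega^*_1=r,\qquad \omega^*_{j+2}=(k-1)(\omega^*_j+\omega^*_{j+1}).
\]
Let $p^*_3=\omega^*_3$ and $p^*_j=\sqrt{(\omega^*_j)^2-(p^*_{j+1})^2}$ for $j=2,1,0$, and define
\begin{equation}\label{eq:rho}
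\rho=\frac{\omega^*_0+\omega^*_1+\omega^*_2+\omega^*_3}{p^*_0+p^*_1+p^*_2+p^*_3}
=\frac{1.6497329\ldots}{1.5288341\ldots}=1.0790791\ldots
\end{equation}

Our main result is that the worst-case ratio $\frac{\SVP}{\SP}$ in a square mesh is exactly $\rho$ (Theorem~\ref{thm:svp}). Thus the error of $8.24\%$ for $G_{8\text{corner}}$ can be lowered to $7.91\%$ by adding edges, and no further. We also determine which edges are needed: $R(N)=\rho$ if and only if $N\supseteq N_{24}$ (Theorem~\ref{thm:nbhd}). In particular, the $16$-neighborhood is not optimal, while moves such as $(3,1)$ or $(4,3)$ add nothing to the guarantee of $N_{24}$. For hexagonal meshes we reduce the gap to about a fifth of its size, but do not close it. See Table~\ref{tab:results}.

\begin{table}[htb]
\centering
\begin{tabular}{||c|c|c||}
\hline
Mesh & Bounds in~\cite{BEOS} & This paper\\ \hline
Square & $[1.0678,\ 1.0824]$ & $=\rho\approx1.07908$ (Thm.~\ref{thm:svp})\\ \hline
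Hexagonal & $[1.0327,\ 1.0353]$ & $>1.0347$ (Thm.~\ref{thm:hex})\\ \hline
\end{tabular}
\caption{The worst-case ratio of shortest vertex paths to shortest paths.}
\label{tab:results}
\end{table}

\subsection{Comparison with the $G_{8\text{corner}}$ case}

The analysis in~\cite{BEOS} comes down to a single cell, where the loss is largest for a segment at $22.5^\circ$ to a side. To go below $1.0824$ we must follow the loss over several cells. We interpolate graph distances linearly along mesh edges, an idea used algorithmically in Field D$^*$~\cite{FS}, and track their excess over $\rho$ times the length of the true path.

The excess can grow while the path descends a staircase of ever lighter cells. We show that, starting from a corner, it cannot stay positive for four cells. This is where the move $(3,2)$ and the exact value of $\rho$ are needed. We then cut an arbitrary path into staircases, and show that what remains of the excess is absorbed where two staircases meet.

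\section{Square meshes}

Cells are closed unit squares. We write $\ell(\tau)=\sqrt{1+\tau^2}$ and $\gamma_0=0.043$. A segment with vector $(2,1)$ has length $k$ in each of the two cells it crosses. A segment with vector $(3,2)$ has lengths $2\mu,\mu,\mu,2\mu$ in its four cells, where $\mu=\sqrt{13}/6<0.601$.

\subsection{$\frac{\SGP}{\SP}$ ratio in $G_{24\text{corner}}$}

Let $d$ denote distance in $G_{24\text{corner}}$. In this section we prove that $d(s,t)\le\rho\SP$.

\subsubsection{Routes and excess}

A \emph{route} between corners $s$ and $t$ consists of points $s=z_0,\ldots,z_m=t$ and cells $S_1,\ldots,S_m$ of finite weight with $z_{i-1},z_i\in S_i$. Its \emph{cost} is $\sum_i\omega(S_i)|z_{i-1}z_i|$. Every path of finite weighted length gives a route of that cost. Call a route \emph{bad} if $d(s,t)$ exceeds $\rho$ times its cost.

Suppose that a bad route exists. It stays bad if a small $\varepsilon>0$ is added to all weights, so we assume that the weights are positive. Among the bad routes between all pairs of corners, take one with $m$ minimum. Keeping its endpoints and cells, move the other points so as to minimize the cost. We fix this route and derive a contradiction. Let $\xi_i$ be the vector of length $\omega(S_i)$ in the direction of the $i$-th segment.

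\begin{lemma}\label{lem:snell}
We have $m\ge2$, and no segment is a single point. For $0<i<m$, the point $z_i$ is interior to an edge $e_i=S_i\cap S_{i+1}$, and $\xi_i,\xi_{i+1}$ have the same non-zero component along $e_i$. No two consecutive segments both lie on mesh edges.
\end{lemma}

\begin{proof}
A route with one segment joins corners of one cell, so it is not bad. If some $z_i$ with $0<i<m$ were a corner, one of the two subroutes would be bad. A segment of length zero could be deleted, and two consecutive segments with the same cell could be merged. This gives the edges $e_i$.

Differentiating the cost as $z_i$ moves along $e_i$ shows that the components agree; this is Snell's law~\cite{MP}. If they were zero, the next segment would meet the opposite side perpendicularly at an interior point. The same would hold for all later segments, and the route could not end at a corner. Finally, two consecutive segments on $e_i$ would have equal directions and weights, and could be merged.
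\end{proof}

Orient each $e=e_i$ so that this \emph{tangential component} is positive, and let $e^-,e^+$ be its tail and head. The \emph{position} of a point of $e$ is its distance from $e^-$. There are three kinds of segments.
\begin{itemize}
\item A \emph{sliding} segment lies on an edge. The weight of its cell equals the tangential component, and the adjacent segments belong to the other cell at that edge. If it is the first or last segment, we also call that edge $e_0$ or $e_m$.
\item A \emph{turning} segment joins perpendicular sides. The head of its entry edge is the tail of its exit edge. If the two tangential components are $p$ and $\tau p$, the weight is $p\,\ell(\tau)$, and the entry and exit positions satisfy $y'=\tau(1-y)$.
\item A \emph{parallel} segment joins the interiors of opposite sides. If $\tau$ is the ratio of its tangential to its normal component, then $y'=y+\tau$, so $\tau<1$.
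\end{itemize}
A first segment that is not sliding is regarded as turning, with entry edge $e_0$ directed from $s$ to $e_1^-$. Then $\tau<1$. Likewise, a last segment that is not sliding is turning, with $e_m$ directed from $e_{m-1}^+$ to $t$, and $\tau>1$.

Let $f(v)=d(s,v)$. Let $\varphi_i$ be the affine function with gradient $\xi_i$ whose value at $z_i$ is the cost of the route up to $z_i$. The \emph{excess} of a corner $v$ of $S_i$ is
\[
g(v)=f(v)-\rho\,\varphi_i(v).
\]
It depends on the index $i$, but Lemma~\ref{lem:snell} gives $\varphi_i=\varphi_{i+1}$ on $e_i$. So if $z_i$ has position $y$, we can define
\[
G(z_i)=(1-y)\,g(e_i^-)+y\,g(e_i^+).
\]
Since the route is bad, $G(t)>0=G(s)$. We will prove $G(t)\le G(s)$. The only property of $f$ that we use is
\begin{equation}\label{eq:lip}
|f(u)-f(v)|\le\lVert uv\rVert\qquad\text{whenever }u-v\in N_{24}.
\end{equation}
Hence each statement below also applies to the reversed route, with $-g$ in place of $g$.

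\subsubsection{Bounding the excess in one staircase}

\begin{definition}
A \emph{staircase} with $n\ge0$ cells consists of corners $v_0,\ldots,v_{n+1}$ and numbers $p_0,\ldots,p_{n-1}>0$, $p_n\ge0$, such that:
\begin{itemize}
\item the steps $v_{j+1}-v_j$ alternate between two perpendicular unit vectors;
\item for $0\le j<n$, the cell $C_j$ with corners $v_j,v_{j+1},v_{j+2}$ has weight $\omega_j=\sqrt{p_j^2+p_{j+1}^2}$.
\end{itemize}
Put $\tau_j=p_{j+1}/p_j$. The staircase is \emph{descending} if $0<\tau_j\le1$ for all $j<n$.
\end{definition}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=1.8]
\draw (0,0) rectangle (1,1) (1,0) rectangle (2,1) (1,1) rectangle (2,2) (2,1) rectangle (3,2);
\draw[blue,very thick] (0,0)--(1,0.417)--(1.230,1)--(2,1.347)--(2,2);
\node at (0.45,0.65) {$C_0$}; \node at (1.6,0.45) {$C_1$};
\node at (1.45,1.6) {$C_2$}; \node at (2.5,1.5) {$C_3$};
\node[below] at (0,0) {$v_0$}; \node[below] at (1,0) {$v_1$};
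\node[above left] at (1,1) {$v_2$}; \node[below right] at (2,1) {$v_3$};
\node[above] at (2,2) {$v_4$}; \node[above] at (3,2) {$v_5$};
\end{tikzpicture}
\caption{A staircase with four cells and $p_4=0$, and the trajectory from $v_0$. With weights $\omega_0^*,\ldots,\omega_3^*$, this is the extremal instance.}
\label{fig:stair}
\end{figure}

See Figure~\ref{fig:stair}. Up to a common additive constant, the excess of $v_j$ is $g_j=f(v_j)-\rho(p_0+\cdots+p_{j-1})$. A \emph{trajectory} starts at a position $y_i\in[0,1]$ on some edge $v_iv_{i+1}$, and is given for $j\ge i$ by
\[
x_j=1-y_j,\qquad y_{j+1}=\tau_jx_j,\qquad G_j=x_jg_j+y_jg_{j+1}.
\]
If the last cell has $\tau_{n-1}>1$, we keep these formulas even when $y_n>1$. Direct substitution gives
\begin{equation}\label{eq:step}
G_{j+1}-G_j=x_jJ_j,\qquad J_j:=(1-\tau_j)(g_{j+1}-g_j)+\tau_j(g_{j+2}-g_j).
\end{equation}
Note that $J_j$ does not depend on the trajectory. By~\eqref{eq:lip}, the differences $g_{j+1}-g_j$, $g_{j+2}-g_j$ and $g_{j+3}-g_j$ are at most $p_jA(\tau_j)$, $p_jD(\tau_j)$ and $p_jK(\tau_j,\tau_{j+1})$, where
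\begin{gather*}
A(\tau)=\ell(\tau)-\rho,\qquad D(\tau)=\sqrt2\,\ell(\tau)-\rho(1+\tau),\\
K(\tau,\tau')=k\ell(\tau)-\rho+\tau\bigl(k\ell(\tau')-\rho-\rho\tau'\bigr).
\end{gather*}
Thus $J_j\le p_jE(\tau_j)$ when $\tau_j\le1$, where
\[
E(\tau)=(1-\tau)A(\tau)+\tau D(\tau)=(1+r\tau)\ell(\tau)-\rho\,\ell(\tau)^2 .
\]
The maximum of $(1+r\tau)/\ell(\tau)$ is the one-cell bound $1.0823\ldots$ of~\cite{BEOS}. Since $\rho$ is smaller, $E$ is slightly positive near $\tau=r$.

\begin{lemma}\label{lem:Q}
For $\tau\in[0,1]$,
\[
E(\tau)\le Q(\tau):=0.0039-0.45\left(\tau-\tfrac5{12}\right)^2=-0.074225+0.375\tau-0.45\tau^2.
\]
\end{lemma}

\begin{proof}
We have $E'''(\tau)=3(r-\tau)/\ell(\tau)^5$, so $E''(\tau)\le E''(r)<-0.9172$. Also $E(r)<0.003882$ and $0.00274<E'(r)<0.00275$. Taylor's formula at $r$ gives
\[
Q(\tau)-E(\tau)\ge0.000015-0.00055|\tau-r|+0.0086(\tau-r)^2>0.\qedhere
\]
\end{proof}

In the next three lemmas the trajectory starts at $v_0$, so $y_0=0$, and we normalize $g_0=0$. We call a descending staircase with three cells \emph{critical} if $G_1,G_2,G_3>0$. For such a staircase, put
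\[
\Sigma=p_0+p_1+p_2+p_3,\qquad M=\mu(2\omega_0+\omega_1+\omega_2+2p_3)-\rho\Sigma .
\]
The number $M$ bounds the excess after the move $v_0v_5$ if the fourth cell has weight $p_3$.

\begin{lemma}\label{lem:three}
In a descending staircase:
\begin{enumerate}
\item[(a)] if $G_1>0$, then $G_1\le\gamma_0p_1x_1$ and, if there is a second cell, $G_2\le\gamma_0p_2x_2$;
\item[(b)] if the staircase is critical, then $\tau_1<0.645$, $x_2<0.91$, $x_3>\frac14$, and
\[
G_3\le\tfrac15p_3x_3,\qquad M\le4\bigl((\rho-1)p_3x_3-G_3\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $0<G_1\le p_0Q(\tau_0)$ we get $0.32<\tau_0<0.51$, so $0.49<x_1<0.68$. Moreover $Q(\tau)\le0.0095\tau$ for all $\tau$, so $G_1\le0.0095p_1\le\gamma_0p_1x_1$. Next,
\begin{equation}\label{eq:G2}
G_2\le p_1\bigl(0.0095+x_1Q(\tau_1)\bigr).
\end{equation}
So it suffices to show that $0.0095+x_1Q(\tau)-\gamma_0\tau(1-x_1\tau)\le0$. This expression is affine in $x_1$. At $x_1=0.49$ and $x_1=0.68$ it is at most
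\[
-0.02687+0.14075\tau-0.19943\tau^2\quad\text{and}\quad-0.040973+0.212\tau-0.27676\tau^2,
\]
and both quadratics have negative discriminant.

(b) By~\eqref{eq:G2}, $Q(\tau_1)>-0.0095/0.49$. Hence $0.189<\tau_1<0.645$ and $0.56<x_2<0.91$. By (a), $0<G_3\le p_2x_2(\gamma_0+Q(\tau_2))$, which forces $\tau_2<0.74$ and so $x_3>\frac14$. Since $\gamma_0+Q(\tau)\le\tau(1-\tau)/5$ for all $\tau$, we get $G_3\le p_3x_2(1-\tau_2)/5\le p_3x_3/5$.

For the last inequality we use $G_3\le\sum_{j\le2}p_jx_jQ(\tau_j)$, together with $\mu<0.601$, $\rho>1.079$ and $\ell(\tau)\le(1.07^2+1+\tau^2)/2.14$. These give
\[
M+4\bigl(G_3-(\rho-1)p_3x_3\bigr)\le p_0\Phi_0,
\]
where
\begin{align*}
\Phi_2&=-0.4766-0.193\tau_2+0.281\tau_2^2+x_2\bigl(4Q(\tau_2)+0.316\tau_2^2\bigr),\\
\Phi_1&=-0.4766+0.281\tau_1^2+4x_1Q(\tau_1)+\tau_1\Phi_2,\\
\Phi_0&=0.1258+0.562\tau_0^2+4Q(\tau_0)+\tau_0\Phi_1 .
\end{align*}
We bound these in turn, substituting each bound into the next line. As they are affine in $x_2$ and $x_1$, only the ends of the ranges need checking:
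\[
\begin{array}{lll}
x_2=0.56: & \Phi_2= -0.642864+0.647\tau_2-0.55004\tau_2^2 & <-0.425,\\
x_2=0.91: & \Phi_2= -0.746779+1.172\tau_2-1.06944\tau_2^2 & <-0.425,\\
x_1=0.49: & \Phi_1\le -0.622081+0.31\tau_1-0.601\tau_1^2 & <-0.582,\\
x_1=0.68: & \Phi_1\le -0.678492+0.595\tau_1-0.943\tau_1^2 & <-0.582,\\
 & \Phi_0\le -0.1711+0.918\tau_0-1.238\tau_0^2 & <0.
\end{array}
\]
This proves (b).
\end{proof}

The next lemma is the one that determines $\rho$. Define
\begin{align*}
F&=\min\{\omega_0+\omega_1+\omega_2,\ \sqrt2\omega_0+\omega_2,\ \omega_0+\sqrt2\omega_1,\ k(\omega_0+\omega_1)\},\\
L&=\min\{\omega_0+\omega_1+\sqrt2\omega_2,\ \sqrt2(\omega_0+\omega_2),\ \omega_0+k(\omega_1+\omega_2)\}.
\end{align*}
By~\eqref{eq:lip}, $f(v_3)-f(v_0)\le F$ and $f(v_4)-f(v_0)\le L$.

\begin{lemma}\label{lem:exact}
If a critical staircase has $L>\rho\Sigma$, then $x_3\ge0.58$ and $F+p_3\le\rho\Sigma$.
\end{lemma}

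\begin{proof}
On $(0,1]$, the functions $A(\tau)$ and $A(\tau)/\tau$ increase and $D$ decreases. The function $K$ is convex in its first argument and decreasing in its second. Put $\nu=\min\{D(\tau_0),\,A(\tau_0)+\tau_0A(\tau_1)\}$. After division by $p_0$, the hypothesis reads
\begin{equation}\label{eq:Lbig}
\nu+\tau_0\tau_1D(\tau_2)>0,\qquad A(\tau_0)+\tau_0K(\tau_1,\tau_2)>0.
\end{equation}

\emph{Step 1: $x_3\ge0.58$.} Note that $D(0.424)<0$. If $\nu\le0$, then $D(\tau_2)>0$, so $y_3=x_2\tau_2<0.91\cdot0.424<0.42$.

Now let $\nu>0$. Then $\tau_0<0.424$, so $A(\tau_0)<0.017\tau_0$. It follows that $A(\tau_1)>-0.017$, whence $\tau_1>0.357$, and that $K(\tau_1,\tau_2)>-0.017$. The values $K(0.357,0.52)$, $K(0.51,0.52)$ and $K(0.645,0.59)$ are all below $-0.017$. Hence $\tau_2<0.52$ if $\tau_1\le0.51$, and $\tau_2<0.59$ otherwise. Since $x_2<1-0.576\tau_1$, we get $y_3<0.795\cdot0.52$ or $y_3<0.707\cdot0.59$, respectively. In both cases $y_3<0.42$.

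\emph{Step 2: locating a counterexample.} Suppose that $F+p_3>\rho\Sigma$. With $U(\tau)=A(\tau)-(\rho-1)\tau$, this implies
\begin{equation}\label{eq:Fbig}
\nu+\tau_0\tau_1U(\tau_2)>0,\qquad A(\tau_0)+\tau_0D(\tau_1)>0.
\end{equation}
The convex function $U$ is negative on $[0,0.424]$, and $D$ is negative on $[0.424,1]$. So~\eqref{eq:Lbig} and~\eqref{eq:Fbig} give $\nu>0$, and the bounds of Step~1 apply. Now $D(\tau_1)>-0.017$ yields $\tau_1<0.457$. Hence $\tau_2<0.52$ and $A(\tau_1)<0.0205$. Then $A(\tau_0)>-0.0205\tau_0$ yields $\tau_0>0.383$.

We also have $\tau_2>0.2$. Otherwise $U(\tau_2)<-0.075$, so $\nu>0.0267\tau_0$. From $D(\tau_0)>0.0267\tau_0$ we would get $\tau_0<0.405$, so $A(\tau_0)<0$, and then $A(\tau_1)>0.0267$, a contradiction. It follows that $y_3>(1-0.617\cdot0.457)\cdot0.2>0.14$, and so $\rho x_3<1$.

Scale so that $\omega_0=1$. Then $\omega_1=\tau_0\ell(\tau_1)/\ell(\tau_0)$ and $\omega_2=\tau_0\tau_1\ell(\tau_2)/\ell(\tau_0)$, so
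\[
(\omega_1,\omega_2)\in[0.379,\,0.4293]\times[0.13,\,0.202].
\]

\emph{Step 3: convexity.} This rectangle contains the point $V_0$ and lies in the triangle $V_1V_2V_3$ of the following table.
\[
\begin{array}{c|c|c|ccc}
 & (\omega_1,\omega_2) & \tilde F & q_0&q_1&q_2\\ \hline
V_0&(r,\ (k-1)\sqrt2)& k\sqrt2 & p_0^*&p_1^*&p_2^*\\
V_1&(r,\ 0.1)& \sqrt2+0.1 & 0.9136&0.4065&0.0794\\
V_2&(0.5,\ 1.5k-\sqrt2)& 1.5k & 0.8878&0.4602&0.1953\\
V_3&(0.2,\ 1.2(k-1))& 1.2k & 0.989&0.147&0.135
\end{array}
\]
Put $\tilde L=1+k(\omega_1+\omega_2)$ and $q_3=\tilde L-\tilde F$. Each row satisfies
\begin{equation}\label{eq:cert}
\sqrt{q_j^2+q_{j+1}^2}\le\omega_j\quad(j=0,1,2),\qquad \rho(q_0+q_1+q_2+q_3)\ge\tilde L.
\end{equation}
For $V_0$ we have $q_3=p_3^*$, and~\eqref{eq:cert} holds with equality by~\eqref{eq:rho}. The other rows are checked by substitution; their pairs $(\tilde L,q_3)$ are approximately $(1.57491,0.06069)$, $(1.85288,0.17583)$ and $(1.38197,0.04033)$.

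Interpolate the table linearly on the triangles $V_0V_1V_2$, $V_0V_2V_3$ and $V_0V_3V_1$. By convexity, \eqref{eq:cert} still holds. On these triangles $\tilde F$ equals $\sqrt2+\omega_2$, $k(1+\omega_1)$ and $1+\omega_1+\omega_2$, respectively. So for our staircase $\tilde F\ge F$ and $\tilde L\ge L$.

By the Cauchy--Schwarz inequality, $q_j+\tau_jq_{j+1}\le\omega_j\ell(\tau_j)=p_j+\tau_jp_{j+1}$. Multiplying by $x_j$ and summing over $j=0,1,2$ gives
\[
q_0+q_1+q_2+y_3q_3\le p_0+p_1+p_2+y_3p_3 .
\]
Therefore
\[
\rho\Sigma\ge\tilde L+\rho x_3(p_3-q_3)=(1-\rho x_3)\tilde L+\rho x_3(\tilde F+p_3).
\]
The right side is a convex combination of two numbers larger than $\rho\Sigma$, a contradiction.
\end{proof}

We can now show that a fourth cell cancels the excess.

\begin{lemma}\label{lem:four}
Extend a critical staircase by a fourth cell, and let $\gamma=G_3/(p_3x_3)$.
\begin{enumerate}
\item[(a)] If $0\le\tau_3\le1$, then $G_4\le0$.
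\item[(b)] If $\gamma>\gamma_0$ and $0\le\tau_3\le\frac65$, then $\gamma p_3+J_3\le-\frac15p_3\tau_3^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $p_3=1$, and write $x=x_3$, $\tau=\tau_3$, $y=y_4=x\tau$. By~\eqref{eq:step}, the conclusion of (b) is equivalent to $G_4\le-y\tau/5$. Put
\[
\delta=\max\{0,\rho-1-\gamma\},\qquad \zeta=\frac{\tau}{1+\ell(\tau)}<0.469 .
\]
Then $\omega_3=1+\tau\zeta$ and $2\zeta=\tau(1-\zeta^2)$. We have $\delta<0.08$, and in (b) we have $\delta<0.037$. We claim that
\begin{equation}\label{eq:g45}
g_5\le4\delta x+\tau(1.202\zeta-\rho),\qquad g_4\le-\delta x+\theta\tau\zeta,
\end{equation}
where either $\theta=x$, or else $\theta=1$, $\delta=0$ and $x\ge0.58$.

The move $v_0v_5$ gives $g_5\le M+2\mu\tau\zeta-\rho\tau$, and $M\le4\delta x$ by Lemma~\ref{lem:three}. If $\delta>0$, then $g_4=G_3+x(g_4-g_3)\le x(\gamma+\omega_3-\rho)$, which is the claim with $\theta=x$. If $\delta=0$ and $L\le\rho\Sigma$, then $g_4\le0$, and $\theta=x$ works again. In the remaining case, Lemma~\ref{lem:exact} gives $x\ge0.58$ and $g_4\le F+\omega_3-\rho\Sigma\le\tau\zeta$. This proves~\eqref{eq:g45}.

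If $\tau=0$, then $G_4=g_4\le0$. If $0<y\le1$, we use $G_4=(1-y)g_4+yg_5$ and $5y-1\le\frac{25}4y^2$ to obtain
\[
\frac{G_4}{y\tau}\le\frac{25}4\delta x^2+\frac{\theta(1-\zeta^2)}{2x}+(1.202-\theta)\zeta-\rho .
\]
For $\theta=1$, $\delta=0$ and $x\ge0.58$, this is at most $0.874-\rho<-\frac15$. For $\theta=x$ it is convex in $x\in[\frac14,1]$, and at the two ends it is at most $-0.242+0.4\delta$ and $-0.558+6.25\delta$. Both are negative for $\delta<0.08$, and below $-\frac15$ for $\delta<0.037$.

Finally let $y>1$. This occurs only in (b), with $1<y\le\tau\le\frac65$. Then~\eqref{eq:g45} gives $g_5\le-0.36\tau$. Since $v_4v_5$ is a side of $C_3$, we have $g_5-g_4\le\omega_3-\rho\tau\le0.34\tau$. Hence
\[
G_4=g_5+(y-1)(g_5-g_4)\le-0.29\tau\le-y\tau/5.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:stair}
Every descending staircase with $n\ge0$ cells has a number $\gamma\in[\gamma_0,\frac15]$ with the following properties.
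\begin{enumerate}
\item[(a)] A trajectory starting anywhere on an edge $v_iv_{i+1}$, $0\le i\le n$, satisfies $G_n-G_i\le\gamma p_nx_n$.
\item[(b)] If $\gamma>\gamma_0$ and the staircase is extended by a cell with $0\le\tau_n\le\frac65$, then $\gamma p_n+J_n\le-\frac15p_n\tau_n^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $n\ge3$ and the last three cells form a critical staircase, let $\gamma$ be the larger of $\gamma_0$ and the number assigned to them in Lemma~\ref{lem:four}. Otherwise let $\gamma=\gamma_0$. Lemma~\ref{lem:three}(b) gives $\gamma\le\frac15$, and Lemma~\ref{lem:four}(b) gives (b).

We prove (a) by downward induction on $i$; the case $i=n$ is trivial. Both sides are affine in $y_i$, so it is enough to treat $y_i\in\{0,1\}$. If $G_j\le G_i$ for some $i<j\le n$, we apply the induction hypothesis at $j$. This covers $y_i=1$, for which $G_{i+1}=G_i$. Otherwise $y_i=0$, and Lemma~\ref{lem:four}(a) shows that $n-i\le3$. The claim then follows from Lemma~\ref{lem:three}(a) if $n-i\le2$, and from the choice of $\gamma$ if $n-i=3$.
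\end{proof}

\subsubsection{Hills and valleys}

We return to the bad route. A turning segment is \emph{falling} if $\tau<\frac56$, \emph{diagonal} if $\frac56\le\tau\le\frac65$, and \emph{rising} if $\tau>\frac65$. Reversal exchanges falling and rising.

\begin{definition}
A \emph{valley} is a sliding segment, a diagonal segment, or a point $z_i$ at which a falling or parallel segment is followed by a rising or parallel one. The valleys cut the route into \emph{hills}, which may be single points.
\end{definition}

A hill consists of zero or more rising segments, then at most one parallel segment, then zero or more falling segments. We define its \emph{height} $B$ as follows. If there is no parallel segment, $B$ is the value of $G$ at the point separating the rising part from the falling part. If there is one, from position $y$ on $e$ to position $y+\tau$ on $\hat e$, then
\[
B=\lambda\,g(e^-)+(1-\lambda)\,g(\hat e^+),\qquad\lambda=\frac{1-y-\tau}{1-\tau}\in(0,1).
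\]
Reversal replaces $\lambda$ by $1-\lambda$ and $B$ by $-B$. The first segment of the route is neither rising nor parallel, so the first hill has height $G(s)$. Likewise, the last hill has height $G(t)$.

The cells of the parallel and falling segments of a hill form a descending staircase, its \emph{descent}, whose numbers $p_j$ are the components of the vectors $\xi_i$. If there are no such segments, the descent is just the edge on which the hill ends.

Without a parallel segment, the route follows a trajectory of the descent with initial value $B$. With one, we have $v_0=e^-$ and $v_1v_2=\hat e$, and the exit position is $y+\tau=\lambda\tau+(1-\lambda)$. From $\hat e$ on, the route is therefore the average, with coefficients $\lambda$ and $1-\lambda$, of the trajectories starting at $v_0$ and at $v_2$. At the end $z$ of the parallel segment this gives
\begin{equation}\label{eq:par}
G(z)=B+\lambda J_0 .
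\end{equation}
Now let $z$ be the last point of the hill or the first point of one of its falling segments. Let $y$ be its position and $p$ the tangential component there. Proposition~\ref{prop:stair}(a) gives
\begin{equation}\label{eq:debt}
G(z)\le B+\gamma p(1-y),
\end{equation}
where $\gamma$ belongs to the descent truncated at $z$.

In the next three lemmas, $B$ and $B'$ are the heights of the hills before and after a valley.

\begin{lemma}\label{lem:diag}
If the valley is a diagonal segment, then $B'\le B$.
\end{lemma}

\begin{proof}
Let the segment enter at position $1-x$ with tangential component $p$. It leaves at position $\tau x$ with component $\tau p$. Its cell extends the preceding descent; let $J$ be its quantity in~\eqref{eq:step}. By~\eqref{eq:debt} and its reversal,
\[
B'-B\le x\,(\gamma p+J+\gamma'p\tau^2),\qquad\gamma,\gamma'\in[\gamma_0,\tfrac15].
\]
If $\gamma>\gamma_0$, Proposition~\ref{prop:stair}(b) finishes the proof, and the case $\gamma'>\gamma_0$ is symmetric. Otherwise, reverse the route if necessary so that $\tau\le1$. The bound is then at most
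\[
xp\bigl(\gamma_0(1+\tau^2)+Q(\tau)\bigr)=xp\,(-0.031225+0.375\tau-0.407\tau^2),
\]
which is negative for $\tau\ge\frac56$.
\end{proof}

\begin{lemma}\label{lem:slide}
If the valley is a sliding segment, then $B'\le B$.
\end{lemma}

\begin{proof}
Let the segment run along $e$ from $z$ to $z'$, at positions $y<y'$, in a cell of weight $p$. This cell extends the preceding descent with $\tau_n=0$ and $J=g(e^+)-g(e^-)\le-(\rho-1)p$. We have $\gamma p+J\le0$, either because $\gamma=\gamma_0<\rho-1$ or by Proposition~\ref{prop:stair}(b). So~\eqref{eq:debt} gives
\begin{equation}\label{eq:head}
g(e^+)=G(z)+(1-y)J\le B .
\end{equation}
If the segment is the last one, then $B'=g(e^+)$ and we are done. The case of the first segment is symmetric.

Otherwise both adjacent segments lie in one cell $S$, of weight $\omega=\sqrt{P^2+p^2}$, where $P>0$ is the size of their component normal to $e$. Put $\tau=p/P$. If $\tau\ge\frac56$, the preceding descent has no cells or only a parallel one. Since $Q$ is negative on $[\frac56,1]$, we get $G(z)\le B$, using~\eqref{eq:par} in the second case. By symmetry, $B'\le G(z')\le G(z)\le B$.

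Now let $\tau<\frac56$, so that the preceding segment is falling or parallel, and the following one is rising or parallel. Choose coordinates with $S=[0,1]^2$, $e^-=(0,0)$ and $e^+=(1,0)$. Let $u=(0,1)$, with its excess taken before the valley, and $u'=(1,1)$, with its excess taken after it. Then
\begin{equation}\label{eq:top}
g(u')-g(u)\le\omega-\rho(2P+p)\le-P.
\end{equation}
Put $\kappa=y/\tau$ if the preceding segment is falling, and $\kappa=\lambda=(1-y)/(1-\tau)$ if it is parallel. Then
\begin{equation}\label{eq:kappa}
\kappa\,g(u)+(1-\kappa)\,g(e^+)\le B+\kappa P/5 .
\end{equation}
In the first case this follows from~\eqref{eq:debt} at $(0,\kappa)$ and $g(e^+)\le g(e^-)$. In the second it follows from the definition of $B$. By~\eqref{eq:head}, inequality~\eqref{eq:kappa} remains true when $\kappa$ is replaced by any number in $[0,\kappa]$.

After a reversal if necessary, the following segment is rising and ends at $(1,\kappa')$ with $\kappa'\le\kappa$. This is clear if neither adjacent segment is parallel. For the other cases, note that by the minimality of $m$, replacing the three segments by one chord of $S$ must increase the cost. If both were parallel, the chord would have length less than $1$, which is impossible. So let only the preceding one be parallel. The chord then joins $(y-\tau,1)$ to $(1,\kappa')$, where $\tau\kappa'=1-y'$, and its length is at most $(1-\kappa')\ell(\tau)+2(1-y)$. This must exceed the total length $(1+\kappa')\ell(\tau)$ of the two adjacent segments. Hence $\kappa'<1-y\le\kappa$.

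The reversal of~\eqref{eq:debt} at $(1,\kappa')$, followed by~\eqref{eq:top} and~\eqref{eq:kappa}, now gives
\[
B'\le\kappa'g(u')+(1-\kappa')g(e^+)+\kappa'P/5\le B-\tfrac35\kappa'P .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:point}
If the valley is a point, then $B'\le B$.
\end{lemma}

\begin{proof}
Let the point be $z$, at position $y$ on $e$. Scale so that the tangential component is $1$. The normal components before and after $z$ are $1+a$ and $1+b$ with $a,b>0$, and the weights are $\omega=\ell(1+a)$ and $\omega'=\ell(1+b)$. Let $u\notin e$ be the corner of the first cell adjacent to $e^-$, and let $u'\notin e$ be the corner of the second cell adjacent to $e^+$. By~\eqref{eq:lip}, the slacks
\begin{align*}
\alpha&=\omega-f(e^-)+f(u), & \beta&=\sqrt2\omega-f(e^+)+f(u),\\
\alpha'&=\omega'-f(u')+f(e^+), & \beta'&=\sqrt2\omega'-f(u')+f(e^-)
\end{align*}
are non-negative. The move $uu'$ gives $f(u')-f(u)\le k(\omega+\omega')$. Since $\sqrt2-k>0.296$ and $k-1<0.119$, it follows that
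\begin{equation}\label{eq:knight}
\beta+\alpha'\ge0.296\omega-0.119\omega',\qquad\alpha+\beta'\ge0.296\omega'-0.119\omega .
\end{equation}

The first cell has $\tau=1/(1+a)$ and $J/\tau=E(\tau)/\tau^2-a\alpha-\beta$. By Lemma~\ref{lem:Q}, $E(\tau)/\tau^2\le h(a)$ and $(E(\tau)+\gamma_0)/\tau^2\le H(a)$, where
\[
h(a)=-0.149+0.227a-0.074a^2,\qquad H(a)=-0.106+0.313a-0.031a^2 .
\]
Write $G(z)-B=\eta X$, with $\eta$ chosen as follows.
\begin{itemize}
\item If the first segment is parallel, then $y\ge1/(1+a)$, and we take $\eta=\lambda\tau=(1-y)/a$. By~\eqref{eq:par}, $X\le h(a)-a\alpha-\beta$.
\item If it is falling, then $y\le1/(1+a)$ and $a>\frac15$, and we take $\eta=y$. Applying~\eqref{eq:debt} at its first point and then~\eqref{eq:step} gives $X\le(\gamma/\tau+J)/\tau$. So $X\le H(a)-a\alpha-\beta$ if $\gamma=\gamma_0$, and $X\le-\frac15$ otherwise, by Proposition~\ref{prop:stair}(b).
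\end{itemize}
Symmetrically, $B'-G(z)=\eta'X'$, with $b,1-y,\alpha',\beta'$ in place of $a,y,\alpha,\beta$. We must show that $\eta X+\eta'X'\le0$.

\emph{Claim.} We have $T:=bX+X'\le0$ if (I) the second segment is parallel, or (II) $a,b\ge\frac15$ and $ab\le1$.

The claim implies the lemma. If only the second segment is parallel, $(\eta,\eta')$ is proportional to $(b,1)$. If only the first is, we reverse the route. If both are parallel or neither is, then $y$ lies between $1/(1+a)$ and $b/(1+b)$. The pair $(\eta,\eta')$ is affine in $y$, and is proportional to $(b,1)$ at one of these values and to $(1,a)$ at the other. When neither is parallel, $b/(1+b)\le y\le1/(1+a)$ gives $ab\le1$. So the claim and its reversal apply.

We now prove the claim. Since $h(a)\le H(a)\le a/5$, we always have $X\le a/5$ and $X'\le b/5$. We are therefore done if $X\le-\frac15$, or if (II) holds and $X'\le-\frac15$. Otherwise
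\[
T\le bH(a)-b(\beta+\alpha')+\tilde H(b)-(ab\,\alpha+\beta'),
\]
where $\tilde H=h$ in (I) and $\tilde H=H$ in (II). From $\omega\ge(15(1+a)+8)/17$ we get
\[
H(a)-0.296\omega\le-0.506+0.052a-0.031a^2<-0.48.
\]
Also $b\omega'\le b^2+b+\frac12$. Hence, by~\eqref{eq:knight},
\begin{equation}\label{eq:first}
bH(a)-b(\beta+\alpha')\le0.119b^2-0.361b+0.06 .
\end{equation}

\emph{Case (I).} If $b\le3$, then~\eqref{eq:first} gives $T\le0.045b^2-0.134b-0.089<0$. If $b\ge3$ and $a\le\frac13$, both $H(a)$ and $h(b)$ are negative. If $b\ge3$ and $a\ge\frac13$, then $ab\ge1$. We discard half of the term $b(\beta+\alpha')$ and apply both parts of~\eqref{eq:knight}:
\[
T\le b\bigl(H(a)-0.108\omega\bigr)+h(b)+0.06\left(b^2+b+\tfrac12\right)-0.296(1+b).
\]
As $\omega\ge1+a$, we have $H(a)-0.108\omega\le0.125$. Thus $T\le-0.014b^2+0.116b-0.415<0$.

\emph{Case (II).} Here $ab\,\alpha+\beta'\ge ab(\alpha+\beta')$ and $b\omega\le b(\sqrt2+a)\le\sqrt2b+1$. By~\eqref{eq:knight},
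\[
b(\alpha+\beta')\ge Z:=0.296b^2+0.127b-0.119 .
\]
If $b\le\frac52$, we use~\eqref{eq:first} and $ab(\alpha+\beta')\ge Z/5$ to get $T\le0.0288b^2-0.0734b-0.0222<0$. If $b\ge\frac52$, then $Z>0.313b$, and discarding $b(\beta+\alpha')$ gives
\[
T\le-0.106b+H(b)-a(Z-0.313b)\le-0.0902b^2+0.2442b-0.0822<0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
In $G_{24\text{corner}}$, $\SGP\le\rho\,\SP$ for every weight assignment and all corners $s,t$.
\end{theorem}

\begin{proof}
Otherwise there is a bad route, which we choose as above. By Lemmas~\ref{lem:diag}, \ref{lem:slide} and~\ref{lem:point}, the heights of its hills do not increase. Hence $G(t)\le G(s)$, a contradiction.
\end{proof}

\subsection{Ratio $\frac{\SVP}{\SP}$ for square cells}

All our examples in the square mesh have the following form. Take $n\in\{4,5\}$ cells $C_0,\ldots,C_{n-1}$ along the corners $v_0=(0,0)$, $v_1=(1,0)$, $v_2=(1,1),\ldots$, as in Figure~\ref{fig:stair}. Give them positive weights with $\omega_{j+1}\le r\omega_j$, and give all other cells infinite weight. Put $s=v_0$, $t=v_n$, $p_n=0$ and $p_j=\sqrt{\omega_j^2-p_{j+1}^2}$.

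Define a function $f$ on the corners of these cells. For $j\le n$, let $f(v_j)=\omega_0+\cdots+\omega_{j-1}$. For $j<n-1$, give the fourth corner of $C_j$ the value $f(v_{j+1})$. Give $v_{n+1}$ and the fourth corner of $C_{n-1}$ the value $f(v_{n-1})$.

\begin{lemma}\label{lem:lower}
We have $\SP\le\sum_jp_j$. Moreover, $|f(u)-f(v)|\le\lVert uv\rVert$ for all corners $u,v$ of these cells, except possibly for
\begin{itemize}
\item the pairs $v_j,v_{j+3}$ with $j+3\le n$ and $\omega_{j+2}>(k-1)(\omega_j+\omega_{j+1})$;
\item the pairs $v_j,v_{j+5}$.
\end{itemize}
\end{lemma}

\begin{proof}
All $\tau_j$ are less than $1$ and $\tau_{n-1}=0$, so the trajectory from $v_0$ is a path ending at $v_n$. Its cost in $C_j$ is $\omega_jx_j\ell(\tau_j)=x_jp_j+y_{j+1}p_{j+1}$, and these costs sum to $\sum_jp_j$.

A segment of finite cost lies in the union of the cells. Unless it is a concatenation of sides and diagonals, it is a diagonal of a rectangle $C_j\cup C_{j+1}$ or one of the segments $v_jv_{j+5}$. For sides the inequality holds by construction, and for diagonals of cells it follows from $\omega_j+\omega_{j+1}\le\sqrt2\omega_j$.

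The diagonals of $C_j\cup C_{j+1}$ cost $k(\omega_j+\omega_{j+1})$. Along the one joining the two fourth corners, $f$ changes by at most $\omega_{j+1}$. Along $v_jv_{j+3}$ it changes by $\omega_j+\omega_{j+1}+\omega_{j+2}$ if $j+3\le n$, and by $\omega_j$ otherwise.
\end{proof}

Consequently, a vertex path from $s$ to $t$ that uses no pair violating the inequality costs at least $f(t)=\sum_j\omega_j$.

\begin{theorem}\label{thm:svp}
In a square mesh, $\SVP\le\rho\,\SP$ for every weight assignment and all corners $s,t$. The ratio $\rho$ is attained by an instance with four cells of finite weight.
\end{theorem}

\begin{proof}
Grid paths are vertex paths, so the inequality follows from Theorem~\ref{thm:upper}. Now take $n=4$ and $\omega_j=\omega_j^*$, that is,
\[
(\omega_0,\omega_1,\omega_2,\omega_3)\approx(1,\ 0.414214,\ 0.166925,\ 0.068594).
\]
These weights satisfy $\omega_{j+1}\le r\omega_j$, and their recurrence excludes the first exception in Lemma~\ref{lem:lower}. Also $\lVert v_0v_5\rVert>1.63>k\sqrt2=f(v_5)$. Hence
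\[
\SVP\ge\sum_j\omega_j^*=\rho\sum_jp_j^*\ge\rho\,\SP.\qedhere
\]
\end{proof}

A large finite weight can replace $\infty$ here, because a segment between corners that leaves the four cells has length bounded away from zero outside them.

\subsection{Ratios in other neighborhoods}

\begin{theorem}\label{thm:nbhd}
Let $N$ be a neighborhood, finite or infinite. If $N\supseteq N_{24}$, then $R(N)=\rho$. Otherwise $R(N)>1.0794>\rho$.
\end{theorem}

\begin{proof}
The first statement follows from Theorems~\ref{thm:upper} and~\ref{thm:svp}. For the second, we may assume by symmetry that $N$ misses $(1,0)$, $(1,1)$, $(2,1)$ or $(3,2)$. In the first two cases, a single cell of finite weight gives $R(N)\ge\sqrt2$.

If $(2,1)\notin N$, take $n=4$ and the weights $1,\ r,\ r^2,\ (k-1)(r+r^2)$. Since $\lVert v_0v_5\rVert>1.63>f(v_5)$, the only pair violating the inequality of Lemma~\ref{lem:lower} is $v_0,v_3$, which is not an edge. So
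\[
R(N)\ge\frac{\sum_j\omega_j}{\sum_jp_j}>\frac{1.65492}{1.53309}>1.0794 .
\]

If $(3,2)\notin N$, take $n=5$ and the weights $\omega_0^*,\ldots,\omega_4^*$, where $\omega_4^*\approx0.027799<r\omega_3^*$. Since $\lVert v_1v_6\rVert>0.67>f(v_6)-f(v_1)$, the only violating pair is $v_0,v_5$, which is not an edge. So $R(N)>1.67753/1.55269>1.0804$.
\end{proof}

\section{Hexagonal meshes}

Here the cells are regular hexagons of side $1$, with two vertical sides. As before, we bound all vertex paths at once by a function on the corners.

\begin{theorem}\label{thm:hex}
In a hexagonal mesh there is an instance with three cells of finite weight for which $\frac{\SVP}{\SP}>1.0347$.
\end{theorem}

\begin{proof}
Give the cells centered at $(-\sqrt3,0)$, $(0,0)$ and $(\sqrt3,0)$ the weights $1$, $1+\sqrt3$ and $1$, and all others infinite weight. Let $t=-s=(\sqrt3,1)$. The path that bends at $\mp(\sqrt3/2,\,0.22)$ shows that
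\[
\SP\le2\sqrt{0.75+0.78^2}+(1+\sqrt3)\sqrt{3+0.44^2}<7.2134 .
\]

Let $\psi$ be the continuous function that vanishes at the origin and has gradient $(\sqrt3+1,\sqrt3-1)$ in the middle cell and $(\sqrt3-1,\sqrt3-1)$ in the other two. Then $\psi(t)=-\psi(s)=c$, where $c=2+\sqrt3$. Let $f$ be $\psi$ truncated to $[-c,c]$. We check that $|f(u)-f(v)|\le\lVert uv\rVert$ for every segment of finite cost between corners. We may assume that it contains no third corner.
\begin{itemize}
\item The segment lies in one cell, of weight $\omega$. Its direction is a multiple of $30^\circ$, while the gradient of $\psi$ has length $\omega/\cos15^\circ$ and direction $15^\circ$ or $45^\circ$. So $f$ changes by at most $\omega|uv|$.
\item It crosses exactly two cells. Then it is bisected by the midpoint of their common side, and has length $\sqrt7$ or $\sqrt{13}$. In the first case one endpoint is $(0,\pm1)$, so $f$ changes by at most $\sqrt3-1+c<\sqrt7\,c/2=\lVert uv\rVert$. In the second, $f$ changes by at most $\sqrt3+1+c<\sqrt{13}\,c/2=\lVert uv\rVert$, because $|f|\le\sqrt3+1$ on the middle cell.
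\item It crosses all three cells. Then it joins the two outermost vertical sides, and costs at least $\sqrt3(3+\sqrt3)>2c$.
\end{itemize}
Hence $\SVP\ge2c>7.4641$, and the ratio exceeds $1.0347$.
\end{proof}

\section{Conclusions}

We found the exact worst-case ratio between shortest vertex paths and shortest paths in weighted square meshes, and the unique minimal neighborhood that achieves it. For square cells, the complete graph on the corners therefore has a strictly better guarantee than $G_{8\text{corner}}$, but the improvement is only a third of a percentage point, and $24$ neighbors provide all of it. A guarantee below $\rho$ for all weights requires bends at points other than corners.

For hexagonal meshes the ratio is now known to lie between $1.0347$ and $1.0353$. Its exact value remains open, as does the corresponding value for triangular meshes.

\end{document}
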